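# THE VALUE OF BROADCAST MOMENTUM: OPTIMAL ROUND EXPONENTS FOR FIXED CLIENT ROUTINES ON CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSAGD sends clients a momentum vector along with the model, and clients add it to each of their $K$ local steps. We determine how much acceleration any server can obtain from this second vector. We assume smooth convex losses with weight decay, exact gradients, full participation and averaged updates, with no bound on dimension or heterogeneity. The client routine stays fixed as the condition number $\kappa$ grows. The optimal number of rounds to reach FedSAGD's fixed point is then $\kappa^{1/p\pm o(1)}\log(1/\varepsilon)$, and we determine $p$ for every linear way of injecting broadcast vectors. FedSAGD's clients allow Nesterov's value $p=2$ exactly when $K\le2$. With step size $1/L$ and no proximal pull, they give $p=1+(2/\pi+o(1))K^{-1/2}$, a polynomial gain over every server that broadcasts only the model. For $K\ge2$, FedSAGD's own server has worst-case contraction factor at least $1-O(1/\kappa)$. Two vectors with growing injection weights bring $p$ arbitrarily close to $2$, but $p=2$ requires $K$ vectors.

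## 1 INTRODUCTION

Federated learning (FL) saves communication by letting clients take several gradient steps between rounds (McMahan et al., 2017). Their averaged update need not be the gradient of any function (Charles & Rush, 2022). The classical theory of momentum therefore does not apply to it, even for convex losses.

Momentum has been added to FL in two places. FedAvgM (Hsu et al., 2019) and FedAdam (Reddi et al., 2021) keep it at the server. FedCM (Xu et al., 2021) and FedSAGD (Anonymous) broadcast it and add it to every local step. The FedSAGD paper pairs this mechanism with a hybrid proximal term, and argues that the extra broadcast is cheap and accelerates training. However, its convergence bound has the same order as bounds without momentum. This leaves open whether the second vector can do anything that a better server could not do alone.

To answer this, we fix the client routine and let the server choose every broadcast vector by an arbitrary rule. A broadcast vector reaches the $K$ local steps with different strengths, which we call its profile. The optimal round exponent is determined by the available profile that makes a certain $K\times K$ matrix closest to symmetric.

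### 1.1 MAIN CONTRIBUTIONS

All results use Assumptions 3.1–3.3: convex losses with weight decay, exact averaged updates, and a fixed client routine.

- We determine the optimal round exponent for every set of broadcast profiles. The lower bound covers all randomized servers. It uses two clients whose heterogeneity grows with the size of the server's broadcasts.
- We give a server that approaches this exponent from any starting distance. Its momentum vector is the difference of two long-memory averages.
- We evaluate the exponent for FedSAGD's clients at step size $1/(L+\lambda)$, which separates client-side from server-side momentum. We also show that full acceleration requires $K$ broadcast vectors and that FedSAGD's own server rule does not accelerate in the worst case.

## 2 RELATED WORK

**Local updates and server optimization.** Local gradient descent reaches its fixed point in $O(\kappa\log(1/\varepsilon))$ rounds (Malinovsky et al., 2020). For quadratics, the averaged update is the gradient of a surrogate loss, so classical acceleration applies (Charles & Konečný, 2021). Charles & Rush (2022) extend this to losses whose iterated steps are conservative. Khaled et al. (2025) analyze accelerated outer optimizers for identically distributed clients. Wang (2026) treats local and proximal updates with a relaxed server step.

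**Complexity bounds.** The standard distributed lower bound has order $\sqrt\kappa$ (Arjevani & Shamir, 2015). Treating a round as a black-box contraction gives order $\kappa$, which is optimal for that larger class (Park & Ryu, 2022). For FedSAGD's clients with $K\ge3$, our exponent lies strictly between these two. We know of no published result that determines the value of a broadcast momentum vector.

**Techniques we build on.** Spectral shape governs linear iterations (Eiermann et al., 1985; Azizian et al., 2020). Products of projections have numerical ranges with a corner (Badea & Seifert, 2016), and Yarotsky (2025) connects corners with long-memory gradient methods. Our upper bound uses the multipliers of Zames & Falb (1968) with exponential weights (Boczar et al., 2015; Lessard et al., 2016). Our lower bound uses convex interpolation (Taylor et al., 2017; Azagra & Mudarra, 2017) and reduction to Krylov spaces (Nemirovsky, 1992; Chewi et al., 2023). The new ingredients are a duality that neutralizes all broadcast vectors at once, and a filter whose profile changes with frequency.

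## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES

There are $m$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. FedSAGD's hybrid proximal term combines weight decay $\mu>0$ with a pull of strength $\lambda\ge0$ toward the broadcast model. Put $\hat F_i=F_i+\frac\mu2\|\cdot\|^2$. Given a model $x$ and vectors $v_1,v_2,\dots$, client $i$ starts at $x_0=x$ and runs

$$x_{k+1}=x_k-\eta_l\Big(\nabla\hat F_i(x_k)+\lambda(x_k-x)+\sum_r\beta_{k,r}v_r\Big),\qquad 0\le k<K.\tag{1}$$

FedSAGD uses one vector $v$ with a constant weight $\beta>0$.

**Assumption 3.1.** *(Losses). Each $F_i$ is convex and each $\hat F_i$ is $L$-smooth. We write $\kappa=L/\mu\ge2$.*

**Assumption 3.2.** *(Communication). All clients participate and use exact gradients. The server sees only their average update.*

**Assumption 3.3.** *(Fixed routine). The numbers $K$, $h=\eta_lL$, $q=1-\eta_l\lambda$ and $\beta_{k,r}$ do not depend on $\kappa$ or on the round. Moreover $0<h\le q$, that is, $0<\eta_l\le1/(L+\lambda)$.*

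Let $A_{kj}=hq^{k-1-j}$ for $j<k$ and $A_{kj}=0$ otherwise. Let $b_k=hq^{K-1-k}$. Unrolling (1) gives

$$x_k^i=y_k-\sum_{j<k}A_{kj}g_j^i,\qquad g_k^i=\frac{\nabla\hat F_i(x_k^i)}L,\qquad G(\mathbf y)=\frac1m\sum_{i,k}b_kg_k^i.\tag{2}$$

The input $\mathbf y=(y_0,\dots,y_{K-1})$ depends only on the broadcast. The average update is $-G(\mathbf y)$ plus a vector known to the server, so one round is one evaluation of $G$.

The possible inputs form $\mathcal U\otimes\mathbb R^d$. Here the *profile space* $\mathcal U\subseteq\mathbb R^K$ is spanned by $\mathbf 1$ and the vectors $(\sum_{j<k}q^{k-1-j}\beta_{j,r})_k$. Any subspace containing $\mathbf 1$ can be realized by broadcasting $\dim\mathcal U$ vectors, including the model. For FedSAGD,

$$y_k=x+\gamma_k\delta,\qquad \gamma_k=\sum_{j<k}q^j,\qquad \delta=-\eta_l\beta v,\qquad \mathcal U=\operatorname{span}(\mathbf 1,\gamma).$$

The target is the unique $x^*$ with $G(x^*,\dots,x^*)=0$ (Lemma A.2). This is the fixed point of FedSAGD. Because of client drift, it need not minimize $\sum_i\hat F_i$.

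Constants $c,C>0$ may depend on the routine and on fixed choices of exponents and profiles. They never depend on $\kappa,T,m,d$ or $\varepsilon$.

### 3.2 ROUND COMPLEXITY ANALYSIS

Write $B=\operatorname{diag}(b)$, $E=(I+A)^{-1}$ and $\operatorname{Herm}N=(N+N^*)/2$. For a profile $u$, put

$$N(u)=BE\operatorname{diag}(u).$$

**Definition 3.4.** *(Broadcast angle). Let $\mathcal U_+=\{u\in\mathcal U:\operatorname{Herm}N(u)\succ0\}$. Define*

$$\theta(u)=\max_{0\ne\xi\in\mathbb C^K}|\arg\xi^*N(u)\xi|,\qquad \theta_{\mathcal U}=\inf_{u\in\mathcal U_+}\theta(u),\qquad p=2-\frac{2\theta_{\mathcal U}}\pi.$$

Lemma A.1 shows that $\mathbf 1\in\mathcal U_+$, so $1<p\le2$.

Let $T^*(\kappa,\varepsilon)$ be the least number of rounds in which some randomized server returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. The server must succeed with probability at least $1/2$ on every instance, in every dimension.

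**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold. For every $\epsilon_0>0$ there are $c,C$ such that, for $\kappa\ge C$ and $0<\varepsilon\le1/4$,*

$$c\,\kappa^{1/p-\epsilon_0}\log\frac1\varepsilon\ \le\ T^*(\kappa,\varepsilon)\ \le\ C\,\kappa^{1/p+\epsilon_0}\log\frac1\varepsilon.$$

The upper bound follows from Theorem 4.1. The lower bound follows from the next theorem, proved in Appendix B.

**Theorem 3.6.** *Under the same assumptions, let $\bar p>p$ and $\kappa\ge C$. For every randomized $T$-round server there is a two-client instance with $\|x^*\|=1$ on which, with probability at least $3/4$,*

$$\|\hat x-x^*\|\ge\tfrac12\exp(-CT\kappa^{-1/\bar p}).$$

*In this instance $x^*$ also minimizes $\sum_i\hat F_i$, and both $F_i$ are Lipschitz. If the server always keeps $\|y_k\|\le\rho$ for some $\rho\ge1$, their Lipschitz constant is at most $CL\rho$.*

The lower bound thus applies to minimizing the regularized objective too. Table 1 gives values derived in Section 5.

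Table 1: The exponent $1/p$ of $\kappa$, for $\eta_l=1/L$ and $\lambda=0$.

| Broadcast | Vectors | $K=2$ | $K=3$ | $K=5$ | Large $K$ |
|---|---|---|---|---|---|
| Model only (baseline) | 1 | 0.600 | 0.667 | 0.750 | $1-\frac2{K+3}$ |
| Model and momentum, as in FedSAGD | 2 | 0.500 | 0.565 | 0.646 | $1-\frac{2+o(1)}{\pi\sqrt K}$ |
| One vector per step | $K$ | 0.500 | 0.500 | 0.500 | $1/2$ |

## 4 METHODOLOGY

### 4.1 THE TWO-FILTER SERVER

A profile with a small angle permits aggressive momentum. However, convergence to $x^*$ requires all $K$ inputs to agree in the limit. Our server therefore uses a good profile $u$ at high frequencies and the profile $\mathbf 1$ at low frequencies.

Fix $u\in\mathcal U_+$ with $\max_ku_k=1$, and fix $0<\alpha<1-2\theta(u)/\pi$. Put $\omega_k=(u_k-u_{\min})/(1-u_{\min})$, or $\omega_k=1$ if $u=\mathbf 1$. Then $\omega\in\mathcal U\cap[0,1]^K$. For small $a\in(0,\alpha)$ and $\ell\in(0,1)$, set $\tau=u_{\min}^{1/a}\ell$ and

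$$P_r(z)=\frac r{1-(1-r)z},\qquad \Pi=P_\ell^\alpha=\sum_{j\ge0}\pi_jz^j,\qquad \Pi'=P_\ell^{\alpha-a}P_\tau^a=\sum_{j\ge0}\pi_j'z^j.$$

Both coefficient sequences are positive and sum to one.

**Algorithm 1** Two-filter server

1. Set $w_t=0$ for $t<0$.
2. For $t=0,\dots,T-1$:
   - Predict $\tilde w_t=(1-\tau)w_{t-1}+\tau\sum_{j\ge0}\pi_jw_{t-1-j}$.
   - Form the fast average $\bar w_t=\pi_0\tilde w_t+\sum_{j\ge1}\pi_jw_{t-j}$.
   - Form the slow average $\bar w_t'$ in the same way from $\pi'$.
   - Run a round with inputs $y_{t,k}=\omega_k\bar w_t+(1-\omega_k)\bar w_t'$.
   - Set $w_t=\tilde w_t-\eta G(\mathbf y_t)$.
3. Output $w_{T-1}$.

For FedSAGD's clients and an increasing profile, the server broadcasts the model $\bar w_t'$ and a momentum vector proportional to $\bar w_t'-\bar w_t$. The clients and the communication cost are unchanged.

### 4.2 CONVERGENCE ANALYSIS

**Proof sketch.** Step $k$ sees the sequence $w$ through the filter $\Pi_k=\omega_k\Pi+(1-\omega_k)\Pi'$. Each $1/\Pi_k$ is a valid multiplier for a convex gradient. Summing the resulting $K$ inequalities leaves a quadratic form, which is positive at every frequency. The full proof is in Appendix C.

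**Theorem 4.1.** *Suppose Assumptions 3.1–3.3 hold, and fix $u,\alpha$ as above. There are constants $a,c_1,c_2>0$ such that Algorithm 1, with $\ell=c_1\kappa^{-1/(1+\alpha)}$ and $\eta=c_2\ell^{-\alpha}$, satisfies*

$$\|w_t-x^*\|\le C\kappa^2\exp\big(-ct\kappa^{-1/(1+\alpha)}\big)\|x^*\|\qquad\text{for all }t\ge0.$$

We can take $1+\alpha$ arbitrarily close to $p$. This gives the upper bound in Theorem 3.5.

**Remark 4.2.** *The output is also stable in the client-replacement sense of the FedSAGD paper. Suppose the convex losses are $Z$-Lipschitz, and run to accuracy $\varepsilon=1/m$. By Lemma A.2, replacing one client moves the output by at most $4Z/(\mu m)$. Every loss therefore changes by at most $4Z^2/(\mu m)$.*

## 5 ANALYSIS OF CONCRETE ROUTINES

Assumptions 3.1–3.3 remain in force. Proofs are in Appendix D.

### 5.1 THE EXPONENT OF FEDSAGD'S CLIENTS

**Theorem 5.1.** *Let $\eta_l=1/(L+\lambda)$, so that $h=q=L/(L+\lambda)$. Let $r_K$ be the largest eigenvalue of the symmetric tridiagonal $K\times K$ matrix with zero diagonal and off-diagonal entries*

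$$\tfrac12\sqrt{q\gamma_k/\gamma_{k+1}},\qquad k=0,\dots,K-2.$$

*FedSAGD's clients have $p=1+\frac2\pi\arccos r_K$. For $\lambda=0$,*

$$p=1+\frac{2}{\pi\sqrt K}\big(1+O(K^{-1/3})\big).$$

*If only the model is broadcast, $r_K$ is replaced by $\sqrt q\cos\frac\pi{K+1}$, which is strictly larger for $K\ge2$.*

At this step size and for every $K\ge2$, the second vector therefore saves a power of $\kappa$ over every server-only method.

**Proposition 5.2.** *For any allowed step size, $p=2$ if and only if $\dim\mathcal U=K$. In particular, FedSAGD's clients have $p=2$ exactly when $K\le2$. On the other hand, one momentum vector with weights*

$$\beta_{k,1}=\Lambda^{k+1}-1-q(\Lambda^k-1)$$

*gives $p\to2$ as $\Lambda\to\infty$.*

### 5.2 FEDSAGD'S OWN SERVER

With $\Delta$ the average client update, FedSAGD sets

$$x^+=x+\eta\Delta,\qquad v^+=\frac\beta{1+\beta}v-\frac\Delta{(1+\beta)K\eta_l}.$$

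**Proposition 5.3.** *Let $K\ge2$ and $\kappa\ge C$. For every $\beta\in(0,1]$ and $\eta>0$, there is a two-client instance on which this iteration is affine near $(x^*,0)$ and has spectral radius at least $1-C/\kappa$. Here $C$ is independent of $\beta$ and $\eta$, so both may be tuned to $\kappa$.*

This is consistent with the non-convex theorem of the FedSAGD paper, whose local step size shrinks with the horizon.

## 6 CONCLUSION

For a fixed client routine on convex losses, the broadcast angle determines the optimal round exponent. FedSAGD's extra vector can give a polynomial speedup with a different server rule. Its constant injection weight prevents full acceleration once $K\ge3$.

The bounds match only up to $\kappa^{o(1)}$. The constants in Algorithm 1 may be large, the algorithm stores its history, and we have not tested it experimentally. The lower bound does not cover servers that see individual updates, or that know a heterogeneity bound and broadcast far beyond its scale.

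## A PRELIMINARY LEMMAS

In all proofs we rescale to $L=1$ and $\mu=1/\kappa$. The matrix $N(u)$ is lower triangular, with

$$N(u)_{kk}=b_ku_k,\qquad N(u)_{k+1,k}=-hb_{k+1}u_k.\tag{3}$$

The numerical range of a matrix $N$ is $W(N)=\{\xi^*N\xi:\|\xi\|=1\}$. Congruence does not change which sectors contain it.

**Lemma A.1.** $\operatorname{Herm}N(\mathbf 1)\succ0$.

*Proof.* Let $\xi=(I+A)g$ with $g$ real and nonzero. Put $w_0=0$ and $w_{k+1}=qw_k+hg_k$. Then $\xi^\top N(\mathbf 1)\xi=\sum_kb_kg_k(g_k+w_k)$, and

$$2qh\,g_k(g_k+w_k)\ge w_{k+1}^2-qw_k^2+h(2q-h)g_k^2.$$

Multiply by $q^{K-1-k}$ and sum. The $w$ terms telescope to $w_K^2$, and the remaining sum is positive. ∎

**Lemma A.2.** *The point $x^*$ exists and is unique. If the $F_i$ are $Z$-Lipschitz, then $\|x^*\|\le Z/\mu$, and replacing one client moves $x^*$ by at most $2Z/(\mu m)$.*

*Proof.* Put $q'=q-h\mu$ and $\Gamma=h\mu\sum_{j<K}q'^j$. With no injected vector, a step is

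$$x_{k+1}=(1-q)x+q'x_k-h\nabla F_i(x_k).$$

The map $q'I-h\nabla F_i$ is $q'$-Lipschitz, because $F_i$ is convex and $(1-\mu)$-smooth and $h(1-\mu)\le q'$. Hence the round map $x\mapsto x-G(x,\dots,x)$ is a $(1-\Gamma)$-contraction.

For Lipschitz losses, each client's final point is within $Z\Gamma/\mu$ of $(1-\Gamma)x$. This bounds $\|x^*\|$. It also shows that replacing a client changes the round map by at most $2Z\Gamma/(\mu m)$. Dividing by $\Gamma$ bounds the change in the fixed point. ∎

## B PROOF OF THE LOWER BOUND

The claim weakens as $\bar p$ increases. If $\theta_{\mathcal U}>0$, we may therefore assume $\bar p=2-2\theta/\pi$ with $0<\theta<\theta_{\mathcal U}$. If $\theta_{\mathcal U}=0$, take $\theta=0$ and $\bar p=2$. Let $\Sigma_\theta=\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\}$ and $\phi=\pi/2-\theta$.

### B.1 DUALITY FOR THE BROADCAST ANGLE

Let $\mathcal U_n$ be the projection of $\mathcal U$ onto its first $n$ coordinates. Let $N_n(u)$ be the leading $n\times n$ block of $N(u)$. For Hermitian $X$, define a functional on $\mathcal U_n$ by

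$$\mathcal L(X)(u)=\sum_{k,j<n}N(u)_{kj}X_{kj}=\operatorname{tr}\big(N_n(u)\bar X\big).$$

**Lemma B.1.** *Suppose $\theta>0$. There are $n\le K$, an $n\times n$ matrix $X^\circ\succ0$ and a real functional $\chi$ on $\mathcal U_n$ with $\chi(\mathbf 1)=1$ and $\mathcal L(X^\circ)=e^{i\theta}\chi$. Moreover, $\mathcal L$ maps onto the space $\mathcal W$ of real-linear maps $\mathcal U_n\to\mathbb C$.*

*Proof.* For real $N$, the condition $W(N)\subseteq\Sigma_\theta$ is equivalent to $\operatorname{Herm}(e^{i\phi}N)\succeq0$. We first claim that, for some $n$, no nonzero $u\in\mathcal U_n$ has $W(N_n(u))\subseteq\Sigma_\theta$.

Suppose otherwise, and fix $\theta'\in(\theta,\theta_{\mathcal U})$. We show by induction on $n$ that some profile in $\mathcal U_n$ has numerical range in the interior of $\Sigma_{\theta'}$. At $n=K$ this contradicts the definition of $\theta_{\mathcal U}$.

Take a nonzero $u\in\mathcal U_n$ with $W(N_n(u))\subseteq\Sigma_\theta$. Then $\operatorname{Herm}N_n(u)\succeq0$. By (3), $u\ge0$, and $u_{k+1}=0$ forces $u_k=0$. Thus $N_n(u)=0_j\oplus N'$ for some $j<n$ and an invertible $N'$.

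If $\xi^*N'\xi=0$, both semidefinite matrices $\operatorname{Herm}(e^{\pm i\phi}N')$ annihilate $\xi$. Then $N'\xi=0$, so $\xi=0$. Hence $W(N')$ lies in the interior of $\Sigma_{\theta'}$, which settles the case $j=0$.

If $j>0$, extend the profile given by induction for $j$ to some $u'\in\mathcal U_n$. Scale the last $n-j$ rows and columns of $N_n(u'+\Lambda u)$ by $\Lambda^{-1/2}$. The result tends to $N_j(u')\oplus N'$ as $\Lambda\to\infty$. A large $\Lambda$ completes the induction and proves the claim.

Fix $n$ as in the claim. The real subspace $\{\operatorname{Herm}(e^{i\phi}N_n(u)):u\in\mathcal U_n\}$ contains no nonzero positive semidefinite matrix. By separation, it is orthogonal to a positive definite matrix $\bar X^\circ$. This says that $\mathcal L(X^\circ)=e^{i\theta}\chi$ with $\chi$ real. Lemma A.1 gives $\chi(\mathbf 1)>0$, and we rescale.

If $\mathcal L$ were not onto, then $\operatorname{Herm}N_n(u+iu')=0$ for some $u,u'\in\mathcal U_n$, not both zero. By (3), both are multiples of the last coordinate vector. That vector would lie in $\mathcal U_n$ and violate the claim. ∎

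When $\theta=0$, take $n=1$, $X^\circ=1/b_0$ and $\chi(u)=u_0$, and let $\mathcal W$ consist of the real functionals on $\mathcal U_1$.

### B.2 NEUTRALIZING THE BROADCAST

For now, allow a different Hessian in each local step. Given a $K\times K$ matrix $X\succeq0$, choose $\xi_k\in\mathbb C^K$ with $X_{kj}=\xi_k^*\xi_j$. On $\mathbb C\oplus\mathbb C^K$, put

$$n_k=(1,\xi_k),\qquad H_k=I-(1-\mu)\frac{n_kn_k^*}{\|n_k\|^2}.\tag{4}$$

As a real operator, $H_k$ is symmetric with spectrum in $[\mu,1]$. Call the first coordinate *visible* and the others *hidden*.

Run (2) with $g_k=H_kx_k$ and $y_k=(u_k,0)$. Let $\zeta_{X,\mu}(u)$ be the visible coordinate of $\sum_kb_kg_k$. We have $x_k-g_k=a_kn_k$ for scalars $a_k$, so $g_k=\sum_jE_{kj}(y_j-a_jn_j)$. Taking the inner product with $n_k$ gives

$$\sum_jE_{kj}(u_j-a_j)=\frac\mu{1-\mu}(1+X_{kk})a_k+\sum_jE_{kj}X_{kj}a_j.\tag{5}$$

The left side is the visible coordinate of $g_k$. This triangular system defines $\zeta_{X,\mu}$ smoothly for all small Hermitian $X$ and small $\mu$. At $(X,\mu)=(0,0)$ its solution is $a=u$. Therefore

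$$\zeta_{X,\mu}(u)=\mu\,b^\top u+\sum_{k,j}N(u)_{kj}X_{kj}+O\big((\mu+\|X\|)^2\|u\|\big).\tag{6}$$

**Lemma B.2.** *There is $c_0>0$ with the following property. For $\mu\le c_0$ and $\Psi\in\Sigma_\theta$ with $|\Psi|\le4c_0$, some $X\succeq0$ satisfies*

$$\zeta_{X,\mu}(u)=\zeta_{0,\mu}(u)+\Psi\chi(u)\qquad\text{for every }u\in\mathcal U.$$

*Proof.* Take $X$ supported on the leading $n\times n$ block, and set $\Phi_\mu(X)=\zeta_{X,\mu}-\zeta_{0,\mu}$. If the first $n$ coordinates of $u$ vanish, so do those of $a$, and $X$ drops out of (5). Hence $\Phi_\mu(X)\in\mathcal W$. Smoothness, $\Phi_\mu(0)=0$ and (6) give

$$\|\Phi_\mu(X)-\mathcal L(X)\|\le C\|X\|(\mu+\|X\|).$$

Write $\Psi=t_1e^{i\theta}+t_2e^{-i\theta}$ with $t_1,t_2\ge0$, and put $X_1=t_1X^\circ+t_2\bar X^\circ$. Then $\mathcal L(X_1)=\Psi\chi$ and $c|\Psi|I\preceq X_1\preceq C|\Psi|I$.

Let $\mathcal L^+$ be a linear right inverse of $\mathcal L$. For small $c_0$, the map

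$$X\mapsto X_1+\mathcal L^+\big(\mathcal L(X)-\Phi_\mu(X)\big)$$

sends the operator-norm ball of radius $c|\Psi|$ about $X_1$ into itself. Brouwer's theorem gives a fixed point. It is positive semidefinite and satisfies $\Phi_\mu(X)=\Psi\chi$. ∎

Thus all broadcast vectors act on $\Psi$ through the single real combination $\chi(\mathbf y)$.

### B.3 REALIZATION BY TWO CONVEX CLIENTS

We add a *clock* variable that moves far in each step. This lets one loss present a different Hessian to each step.

**Lemma B.3.** *Let $\mu\le1/4$. Take real symmetric matrices $\mu I\preceq H_k\preceq I$, a point $x^\circ$, and $\rho>0$ with $\|x^\circ\|\le\rho$. Add a variable $t\in\mathbb R^J$. For a suitable $s=C\rho$, there is a convex $O(\rho)$-Lipschitz $F(x,t)$ such that $\hat F$ is $1$-smooth and the following holds. Whenever all $\|y_k\|\le\rho$, the gradient of $\hat F$ in step $k$ is*

$$\big(H_k(x-x^\circ),\ \tfrac12(t-se_1)\big).$$

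*Proof.* Run (2) with these prescribed gradients. The $k$th point lies in a ball $\mathcal B_k$ centered at $(0,sr_ke_1)$, whose radius is $O(\rho)$ independently of $s$. Here $r_0=0$ and $r_{k+1}=(q-h/2)r_k+h/2$, so the $r_k$ are strictly increasing.

Define the convex $1$-smooth quadratics

$$Q_k(x,t)=\frac{\frac12\langle x-x^\circ,H_k(x-x^\circ)\rangle+\frac14\|t-se_1\|^2-\frac\mu2\|(x,t)\|^2}{1-\mu}.$$

For $w\in\mathcal B_k$ and $w'\in\mathcal B_j$, with $g=\nabla Q_k(w)$ and $g'=\nabla Q_j(w')$, we claim that

$$Q_k(w)-Q_j(w')-\langle g',w-w'\rangle-\tfrac12\|g-g'\|^2\ge0.\tag{7}$$

For $j=k$ this is the standard inequality for smooth convex functions. For $j\ne k$, the clock curvature lies in $[1/3,1/2]$, so the clock contributes at least $\|t-t'\|^2/9$. The other variables contribute at least $-O(\rho^2)$. Taking $s/\rho$ large proves (7).

Now define

$$\varphi(v)=\sup_{k,\ w\in\mathcal B_k}\Big\{Q_k(w)-\tfrac12\|g\|^2+\langle g,v-w+g\rangle\Big\},\qquad g=\nabla Q_k(w).$$

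This function is convex and $O(\rho)$-Lipschitz. By (7), the pair $(k,w)$ attains the supremum at $v=w-g$, so $g\in\partial\varphi(w-g)$. The Moreau envelope of $\varphi$ is therefore convex and $1$-smooth, with gradient $g$ at $w$. Let $F$ be $1-\mu$ times this envelope. ∎

Apply the lemma to a direct sum of blocks (4), with $x^\circ$ visible. Obtain a second client by reversing the signs of all hidden and clock coordinates. Averaging the two clients cancels the clock offset and all coupling between visible and hidden coordinates. For inputs of norm at most $\rho$, the server sees

$$\bar G(\mathbf y)=\sum_k\mathcal M_k(y_k-x^*),\qquad x^*=(x^\circ,0).\tag{8}$$

The $\mathcal M_k$ are block diagonal and do not depend on $\rho$. Each visible coordinate responds through its own $\zeta_{X,\mu}$. The point $x^*$ is the fixed point. It also minimizes the average regularized loss, since the two gradients there are $(0,\pm se_1/2)$.

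### B.4 PROOF OF THEOREM 3.6

**Choice of spectrum.** Put $\sigma=\zeta_{0,\mu}(\mathbf 1)$, so $0<\sigma\le C\mu$ by (6). On the unit disc, let

$$\Psi(z)=-c_0(1-z)^{\bar p}/z.$$

For $z=e^{i\psi}$ with $0<\psi<2\pi$, we have $|\Psi|\le4c_0$ and $\arg\Psi=\theta(1-\psi/\pi)$. Lemma B.2 therefore applies on the unit circle.

Choose $z_0\in(0,1)$ with $\Psi(z_0)=-\sigma$. Then $1-z_0\le C\kappa^{-1/\bar p}$.

Let $P$ be a polynomial of degree at most $T$ with $P(0)=1$. The function $z^TP(\sigma+\Psi(z))$ is holomorphic in the disc, continuous on its closure, and equal to $z_0^T$ at $z_0$. If $\nu$ is the Poisson measure at $z_0$, Jensen's inequality gives

$$\int|P(\sigma+\Psi)|^2\,d\nu\ge z_0^{2T}.$$

The integral involves only finitely many moments. By Carathéodory's theorem, we may replace $\nu$ by a finitely supported probability measure $\sum_l\nu_l\delta_{z_l}$, for all such $P$ at once.

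Take one block from Lemma B.2 for each $\Psi(z_l)$. Set $M=\operatorname{diag}(\sigma+\Psi(z_l))$ and $y^*=(\sqrt{\nu_l})_l$. Then

$$\|y^*\|=1,\qquad \|P(M)y^*\|\ge z_0^T.\tag{9}$$

**Reduction to polynomials.** Take $J$ copies of these blocks and a clock in $\mathbb R^J$. View points as real $D\times J$ matrices, with the clock as one row. The $\mathcal M_k$ act by left multiplication. Let $x^*$ have $y^*$ in its first column and zeros elsewhere. On visible inputs, (8) reads

$$\bar G(\mathbf y)=\zeta_{0,\mu}(\mathbf y)+(M-\sigma)\chi(\mathbf y)-Mx^*,\tag{10}$$

where $\zeta_{0,\mu}$ and $\chi$ have real coefficients.

First let the server interact with the globally affine map $U\bar G(U^\top\mathbf y)$, where $U$ is a Haar orthogonal map of $\mathbb R^{DJ}$. Fix the server's random seed. Draw $KT+1$ independent standard Gaussian matrices. Reveal $U$ on a growing subspace $V$, initially zero, as follows.

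- When an input or the output leaves $UV$, consider its new orthogonal unit direction. Its preimage is the normalized projection of the next Gaussian onto $V^\perp$.
- When an answer leaves $V$, give its new orthogonal unit direction a uniform image in $(UV)^\perp$.

At the end, complete $U$ uniformly. This produces the correct joint law, because a Haar map conditioned on its restriction to $V$ is Haar between the orthogonal complements.

Let $\mathcal R\subseteq\mathbb R^J$ be the span of all rows of the Gaussians. Let $\mathcal N$ be the space of matrices with rows in $\mathcal R$. Left multiplication preserves $\mathcal N$. By (10) and induction, after $t$ rounds

$$V\subseteq\mathcal N+\operatorname{span}\{M^jx^*:1\le j\le t\}.$$

Thus $U^\top\hat x-x^*\in-P(M)x^*+\mathcal N$ for some $P$ as above. Project each row onto $\mathcal R^\perp$ and use (9). This gives

$$\|\hat x-Ux^*\|\ge z_0^T\operatorname{dist}(e_1,\mathcal R).$$

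The law of $\mathcal R$ is rotation invariant, and $\dim\mathcal R\le D(KT+1)$. For large $J$, the distance is at least $1/2$ with probability at least $0.9$.

**Choice of clients.** Finally choose $\rho\ge1$ so that all inputs have norm at most $\rho$ with probability at least $0.9$. This choice is not circular, because $\bar G$ does not depend on $\rho$. On that event, the rotated clients of Section B.3 produce the same transcript. Averaging over $U$ gives a fixed rotation for which the error is at least $z_0^T/2$ with probability at least $0.8$. Since $z_0^T\ge\exp(-CT\kappa^{-1/\bar p})$ for large $\kappa$, the theorem follows. ∎

## C CONVERGENCE OF THE TWO-FILTER SERVER

Put $R=1+\tau/2$, so $R^2(1-\tau)<1$. Write $\Pi_k=\omega_k\Pi+(1-\omega_k)\Pi'=\sum_j\pi_{k,j}z^j$.

### C.1 PRELIMINARY LEMMAS

**Lemma C.1.** *There are constants $a,\ell_0>0$ such that the following holds for $\ell\le\ell_0$ and $|z|=R$. We have $c\ell^\alpha\le|\Pi|\le2$, $\operatorname{Re}\Pi_k\ge c|\Pi|$, $|\Pi_k|\le C|\Pi|$, and*

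$$\operatorname{Herm}\big(B\operatorname{diag}(\Pi_k)^{-1}(I+A)\big)\succeq\frac c{|\Pi|}I.\tag{11}$$

*Proof.* Both $1/P_\ell$ and $1/P_\tau$ have real part at least $1/2$, and $|P_\ell|\ge\ell/3$. This gives the bounds on $|\Pi|$, as well as $|\arg\Pi|\le\alpha\pi/2$.

Consider the compact set

$$\mathcal K=\{e^{i\psi}u:|\psi|\le\alpha\pi/2\}\ \cup\ [u,\mathbf 1].$$

The matrix $\operatorname{Herm}N(\cdot)$ is positive definite on the arc, because $\theta(u)+\alpha\pi/2<\pi/2$. It is positive definite on the segment by linearity. Hence it is positive definite on a compact neighborhood $\mathcal K'$ of $\mathcal K$. We show that $(\Pi_k/|\Pi|)_k\in\mathcal K'$.

With $r=\tau/\ell$, direct calculation gives

$$Y:=rP_\ell/P_\tau=1-(1-r)zP_\ell,\qquad \Pi_k=\Pi\big(\omega_k+(1-\omega_k)u_{\min}Y^{-a}\big).$$

Here $|Y|\le4$ and $|\arg Y|<\pi$. Take $a\le1/2$.

If $|Y|\ge a$, then $Y^{-a}=1+O(a\log(1/a))$. The vector is within $O(a\log(1/a))$ of the arc.

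If $|Y|<a$, the identity $(1-r)zP_\ell=1-Y$ gives $|P_\ell|\ge1/3$. Then $|1-z|=\ell|P_\ell^{-1}-z|\le5\ell$, so $\arg P_\ell=O(a+\ell)$. Also $|Y|\ge r/6$. Thus $u_{\min}Y^{-a}$ has modulus in $[u_{\min},6^a]$ and argument $O(a)$. The vector is within $O(a+\ell)$ of the segment.

Choose $a$ and $\ell_0$ small enough. The bounds on $\Pi_k$ follow from (3) and compactness. For $v\in\mathcal K'$ and $\xi=\operatorname{diag}(v)^{-1}(I+A)g$, we have $g^*B\xi=\overline{\xi^*N(v)\xi}$. Compactness now gives (11). ∎

Fix a horizon $T$. For sequences indexed by $0,\dots,T$, put $\langle f,g\rangle_R=\sum_tR^{2t}\langle f_t,g_t\rangle$ and $\hat f(z)=\sum_tf_tz^t$. Power series act by convolution truncated at $T$. If $\int$ denotes the mean over $|z|=R$, Parseval's identity gives

$$\langle f,\Phi g\rangle_R=\int\operatorname{Re}\big(\Phi\,\hat f^*\hat g\big).\tag{12}$$

**Lemma C.2.** *Let $F$ be $\mu$-strongly convex and $1$-smooth, with $\nabla F(0)=0$. If $g_t=\nabla F(x_t)$ and $s_t=x_t-g_t$, then*

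$$\langle g,\Pi_k^{-1}s\rangle_R\ge\mu\langle s,\Pi_k^{-1}s\rangle_R\ge0.$$

*Moreover, $\sum_{j\ge t}\pi_{k,j}\le(1-\tau)^t$.*

*Proof.* Let $(D_1,D_2,D_3)$ have the Dirichlet law with parameters $(\alpha-a,a,1-\alpha)$. Comparing binomial series with Dirichlet moments gives

$$\pi_j'=\pi_0'\,\mathbb E\big((1-\ell)D_1+(1-\tau)D_2\big)^j.$$

The same formula holds for $\pi_j$ with $\tau$ replaced by $\ell$. Thus $(\pi_{k,j})_j$ is the moment sequence of a positive measure on $(0,1-\tau]$. This proves the tail bound. It also shows that the sequence is log-convex and that $\operatorname{Re}\Pi_k>0$ for $|z|<1/(1-\tau)$.

Kaluza's theorem (1928) states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Hence $\Pi_k^{-1}=m_0-\sum_{j\ge1}m_jz^j$ with $m_j\ge0$. Evaluation at $z=R^2$ gives $\sum_{j\ge1}m_jR^{2j}\le m_0$.

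The function $F^*-\frac12\|\cdot\|^2$ is convex and $(1/\mu)$-smooth. Its conjugate $\varphi$ is therefore $\mu$-strongly convex, with $g_t\in\partial\varphi(s_t)$ and $0\in\partial\varphi(0)$. So $\psi=\varphi-\varphi(0)-\frac\mu2\|\cdot\|^2$ is convex and nonnegative, and $f_t=g_t-\mu s_t\in\partial\psi(s_t)$. It follows that

$$\begin{aligned}\langle f_t,(\Pi_k^{-1}s)_t\rangle&=\Big(m_0-\sum_{j=1}^tm_j\Big)\langle f_t,s_t\rangle+\sum_{j=1}^tm_j\langle f_t,s_t-s_{t-j}\rangle\\&\ge m_0\psi(s_t)-\sum_{j=1}^tm_j\psi(s_{t-j}).\end{aligned}$$

After summing with weights $R^{2t}$, every $\psi(s_t)$ has a nonnegative coefficient. This proves the first inequality. The second follows from (12). ∎

### C.2 PROOF OF THEOREM 4.1

Define a norm by $[f]^2=\langle f,\Pi^{-1}f\rangle_R$. By (12) and Lemma C.1,

$$[f]^2\asymp\int\frac{\|\hat f\|^2}{|\Pi|},\qquad |\langle f,\Pi_k^{-1}g\rangle_R|\le C[f][g].\tag{13}$$

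**The clients.** Center every $x_k^i$ and $g_k^i$ at its value under the input $(x^*,\dots,x^*)$. That input has response zero, so $G_t=G(\mathbf y_t)$ is still given by (2). Put $e_t=w_t-x^*$ and $s_k^i=x_k^i-g_k^i$. Algorithm 1 gives the identity of sequences

$$s_k^i=\Pi_ke+\eta\pi_{k,0}G+\iota_k-\big((I+A)g^i\big)_k,\qquad \iota_{k,t}=-x^*\sum_{j>t}\pi_{k,j}.\tag{14}$$

Choose $k_1$ with $\omega_{k_1}=1$, so $\Pi_{k_1}=\Pi$. Define

$$\mathcal G^2=\frac1m\sum_{i,k}[g_k^i]^2,\qquad \mathcal S^2=\frac1m\sum_i[s_{k_1}^i]^2,\qquad \mathcal I=\max_k[\iota_k].$$

Apply Lemma C.2 to each centered loss and step. Multiply by $b_k$, sum over $k$ and average over $i$. Substitute (14), and use (11), (13), $[G]\le C\mathcal G$ and $\eta\pi_{k,0}\le\eta\ell^\alpha=c_2$. We obtain

$$\langle G,e\rangle_R\ge c\mu\mathcal S^2+(c-Cc_2)\mathcal G^2-C\mathcal G\mathcal I.$$

Fix $c_2$ small. The right side is then at least $c\mu(\mathcal S^2+\mathcal G^2)-C\mathcal I^2$.

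Equation (14) at $k_1$ gives $[\Pi e]\le\mathcal S+C\mathcal G+\mathcal I$. Also $[\Pi e]^2=\langle e,\Pi e\rangle_R\ge c\int|\Pi|\|\hat e\|^2$. Consequently

$$\langle G,e\rangle_R\ge c_3\mu\int|\Pi|\|\hat e\|^2-C\mathcal I^2.\tag{15}$$

**The server.** Its recursion is $Qe+\eta G=\iota$, where

$$Q=1-(1-\tau)z-\tau z\Pi.$$

The initial term satisfies $\|\iota_t\|\le(1-\tau)^t\|x^*\|$ by Lemma C.2. On $|z|=R$ we have $\operatorname{Re}Q\ge\tau/2-2\tau|\Pi|$. Pairing the recursion with $e$ and using (15) gives

$$\frac\tau2\|e\|_R^2+(c_3\eta\mu-2\tau)\int|\Pi|\|\hat e\|^2\le\|e\|_R\|\iota\|_R+C\eta\mathcal I^2.$$

Choose $c_1\le\ell_0$ with $2c_1^{1+\alpha}\le c_2c_3$. Then $c_3\eta\mu\ge2\ell\ge2\tau$, so the second term is nonnegative.

The tail bounds give $\|\iota\|_R^2\le\|x^*\|^2/\tau$ and $\mathcal I^2\le C\ell^{-\alpha}\|x^*\|^2/\tau$. Since $\tau$ is a constant multiple of $\ell$, it follows that

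$$R^T\|e_T\|\le\|e\|_R\le C\ell^{-2}\|x^*\|\le C\kappa^2\|x^*\|.$$

The horizon $T$ was arbitrary, and $\log R\ge c\kappa^{-1/(1+\alpha)}$. ∎

## D PROOFS FOR SECTION 5

### D.1 PROOF OF THEOREM 5.1

For $h=q$ we have $E=I-qS$, where $S$ is the lower shift. If $u>0$, congruence by $\operatorname{diag}(b_ku_k)^{-1/2}$ turns $N(u)$ into $I-V$. Here $V$ is the shift with weights $\sqrt{qu_k/u_{k+1}}$.

Every $e^{i\psi}V$ is unitarily equivalent to $V$. Thus $W(V)$ is a disc centered at zero, of radius $r(u)=\lambda_{\max}(\operatorname{Herm}V)$. It follows that $u\in\mathcal U_+$ exactly when $r(u)<1$, and then $\sin\theta(u)=r(u)$. The radius is nondecreasing in each weight.

For a positive $u\in\operatorname{span}(\mathbf 1,\gamma)$,

$$u_k\gamma_{k+1}-u_{k+1}\gamma_k=u_0(\gamma_{k+1}-\gamma_k)>0.$$

Hence $u_k/u_{k+1}\ge\gamma_k/\gamma_{k+1}$. The profiles $\gamma+t\mathbf 1$ approach all these bounds as $t\downarrow0$. Therefore $\sin\theta_{\mathcal U}=r_K$.

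For $u=\mathbf 1$, all weights equal $\sqrt q$, so $r(\mathbf 1)=\sqrt q\cos\frac\pi{K+1}$. For $K\ge2$ we get $r_K\le r(\mathbf 1)\max_k\sqrt{\gamma_k/\gamma_{k+1}}<r(\mathbf 1)$.

If $\lambda=0$, then $\gamma_k=k$. Restricting to the last $n$ coordinates gives a lower bound on $r_K$, and the largest weight gives an upper bound:

$$\sqrt{1-\frac1{K-n+1}}\,\cos\frac\pi{n+1}\le r_K\le\sqrt{1-\frac1{K-1}}.$$

Taking $n=\lceil K^{2/3}\rceil$ yields $r_K=1-\frac1{2K}+O(K^{-4/3})$. Hence $\arccos r_K=K^{-1/2}(1+O(K^{-1/3}))$. ∎

### D.2 PROOF OF PROPOSITION 5.2

For $u_k=\Lambda^k$, congruence by $\operatorname{diag}(b_ku_k)^{-1/2}$ turns $N(u)$ into $I+O(\Lambda^{-1/2})$. Hence $\theta(u)\to0$ as $\Lambda\to\infty$. The stated weights produce the profile $u-\mathbf 1$, and $\mathbb R^K$ contains $u$ for every $\Lambda$. This proves both positive claims.

Conversely, suppose $\theta(u)\to0$ along a sequence in $\mathcal U_+$. By (3), each adjacent $2\times2$ principal block gives

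$$\sin\theta(u)\ge\frac h2\sqrt{\frac{u_k}{qu_{k+1}}}.$$

Thus $u_k/u_{k+1}\to0$ for every $k$. No fixed nontrivial relation $\sum_ka_ku_k=0$ can hold along the sequence, because its last nonzero term dominates. Therefore $\mathcal U=\mathbb R^K$. ∎

### D.3 PROOF OF PROPOSITION 5.3

For $K\ge2$, the matrix $N(\mathbf 1)$ is not symmetric. Together with Lemma A.1, this gives $X^\circ\succeq0$ with $\sum_{k,j}N(\mathbf 1)_{kj}X^\circ_{kj}=e^{i\vartheta}$ for some $\vartheta\in(0,\pi/2)$.

Use the two clients of Section B.3 with a single block $X=tX^\circ$. By (6),

$$\zeta:=\zeta_{X,\mu}(\mathbf 1)=te^{i\vartheta}+O(\mu+t^2),\qquad \zeta':=\zeta_{X,\mu}(\gamma)=O(\mu+t).$$

Put $\beta'=\beta/(1+\beta)\le1/2$. Near the fixed point, the centered visible coordinate evolves by

$$\Delta=(\gamma_K-\zeta')\delta-\zeta x,\qquad x^+=x+\eta\Delta,\qquad \delta^+=\beta'(\delta+\Delta/K).$$

Its eigenvalues are $1+s$, where

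$$s^2+\big(\nu+\eta\zeta+\beta'\zeta'/K\big)s+\eta(1-\beta')\zeta=0,\qquad \nu=1-\beta'(1+\gamma_K/K)\in[0,1].$$

Suppose the proposition fails. Then there is a sequence of parameters with $\mu\to0$ and $\Omega\to\infty$ along which all these roots satisfy $|1+s|\le1-\Omega\mu$. We test three values of $t$.

1. Take $t$ to be a small constant. The sum of the roots is bounded, so $\eta=O(1)$.
2. Take $t=0$. Both roots satisfy $|s|\ge\Omega\mu$. Their product gives $\mu=o(\eta)$. The sum of their reciprocals is $o(1/\mu)$, which gives $\nu=o(\eta)$.
3. We can now choose $t$ with $\max\{\mu,\nu^2/\eta\}=o(t)$ and $t=o(\eta)$. Substituting $s=w\sqrt{\eta(1-\beta')t}$ gives $w^2+o(1)w+e^{i\vartheta}+o(1)=0$.

One root of the last equation tends to $-ie^{i\vartheta/2}$, whose real part is positive. Hence eventually $|1+s|>1$, a contradiction. ∎
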